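\documentclass[11pt,a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\textup{\textsc{Co-Clustering}}$_\infty$}

\title{Co-Clustering Under the Maximum Norm:\\ Two Representative Rows Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Co-clustering under the maximum norm asks to divide the rows of a matrix into $k$~blocks and its columns into $\ell$~blocks so that the entries of each resulting submatrix differ by at most~$c$. Bulteau, Froese, Hartung, and Niedermeier solved the case $k=2$, $c=1$ in $O(|\Sigma|^{3\ell}n^2m^2)$ time for $m\times n$ matrices over an integer alphabet~$\Sigma$. We prove their theorem without induction or case distinction. Once the value ranges of the submatrices and one row of each row block are known, the problem is directly a \textsc{2-SAT} instance. The argument also gives a running time single-exponential in~$\ell$. For $c=2$, in contrast, we show NP-hardness with $k=2$, $\ell=3$, and five different values, which answers a question of the same authors.
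\end{abstract}

\section{Introduction}

Co-clustering, or \emph{biclustering}, looks for structure in a data matrix by grouping rows and columns at the same time. It is widely used, for example, on gene expression data~\cite{MO04}. A group of rows and a group of columns together determine a \emph{cluster}, whose entries should be similar. Under the maximum norm, the cost of a grouping is the largest difference between two entries of one cluster. The problem \CC{} is to decide whether $k$~row blocks and $\ell$~column blocks can achieve cost at most~$c$.

Bulteau, Froese, Hartung, and Niedermeier~\cite{BFHN} began the study of its exact complexity. Their paper culminates in the following theorem~\cite[Section~4.3]{BFHN}, which has by far its longest proof and which we call the \emph{main theorem}.

\begin{quote}
\emph{For integer $m\times n$ matrices with set of values~$\Sigma$, the case $k=2$, $c=1$ can be decided in $O(|\Sigma|^{3\ell}n^2m^2)$ time.}
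\end{quote}

\noindent It implies fixed-parameter tractability for each of the parameters $\ell$ and~$|\Sigma|$. Integrality is a standing convention of~\cite{BFHN}, and it cannot be dropped unless $\mathrm{P}=\mathrm{NP}$ (Section~\ref{sec:six}). Our purpose is to give a short proof of the main theorem.

\paragraph{Related Work.}
The closest work is~\cite{BFHN}, which contains the only proof of the main theorem that we know. That proof is an induction on~$\ell$ and uses a separate algorithm for a fixed row partition. It distinguishes three kinds of column blocks, according to whether their two value ranges are equal, disjoint, or properly overlapping. The first two kinds are removed by two separate claims. For the third, the size of a row block is guessed. A counting lemma, with a case analysis of the values in a column and an exchange argument, then leaves two candidate blocks for each column. Finally, \textsc{2-SAT} is applied.

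We keep two ideas from~\cite{BFHN}: enumerating the value ranges of the clusters (their ``cluster boundaries'') and finishing with \textsc{2-SAT}. Placing a few elements by brute force so that all others have two options left is a familiar technique in graph coloring and list partitioning; see Edwards~\cite{Edw86} and Feder et al.~\cite{FHKM03}.

Approximation algorithms for co-clustering are due to Anagnostopoulos et al.~\cite{ADK12}. The variant with consecutive blocks is related to \textsc{Optimal Discretization}, for which Kratsch et al.~\cite{KMMPS} and Kozma and Tan~\cite{KT26} have since developed exact algorithms.

\paragraph{Our Contributions.}
Instead of asking which block a column belongs to, we ask separately for the lower ends of its two value ranges. For $c=1$, a single row from each row block leaves two possibilities for each of these numbers. A column may still have four candidate blocks. This does no harm, because every constraint involves just two unknowns. The induction, the auxiliary algorithm, the three kinds of blocks, and the counting lemma all become unnecessary.

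The whole proof consists of Lemmas~\ref{lem:system} and~\ref{lem:2sat} and the proof of Theorem~\ref{thm:main}. Its only external ingredient is the linear-time algorithm for \textsc{2-SAT}, which the original proof also uses.

Table~\ref{tab:results} lists some by-products, none of which is needed for the main theorem. They include the two results singled out in the abstract of~\cite{BFHN}. For $k=\ell=3$ we give a shorter hardness proof. For $k=\ell=2$ we only recover their argument as a special case of our formulation. We also settle their question whether $k=2$ is polynomial-time solvable for constant alphabet sizes above three: this holds for four values and, unless $\mathrm{P}=\mathrm{NP}$, fails for five.

\begin{table}[t]
\centering
\caption{Results in comparison with~\cite{BFHN}. A dash marks an unrestricted value. The first two lines concern integer matrices.}
\label{tab:results}
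\begin{tabular}{ccccll}
\toprule
$|\Sigma|$ & $k$ & $\ell$ & $c$ & Bulteau et al. & This paper\\
\midrule
-- & 2 & -- & 1 & $O(|\Sigma|^{3\ell}n^2m^2)$ & $O(|\Sigma|^{2\ell}mn(m+\ell))$ [Theorem~\ref{thm:main}]\\
-- & 2 & -- & 1 & $(4\ell)^{O(\ell)}n^2m^2$ & $O(25^{\ell}mn(m+\ell))$ [Corollary~\ref{cor:fpt}]\\
-- & 2 & 2 & -- & $O(|\Sigma|^2mn)$ & same [Theorem~\ref{thm:22}]\\
3 & 2 & -- & -- & $O(mn)$ & same [Theorem~\ref{thm:ternary}]\\
4 & 2 & -- & -- & left open & $O(m^2n)$ [Corollary~\ref{cor:four}]\\
3 & 3 & 3 & 1 & NP-hard & same [Theorem~\ref{thm:33}]\\
5 & 2 & 3 & 2 & left open & NP-hard [Theorem~\ref{thm:23}]\\
\bottomrule
\end{tabular}
\end{table}

\section{Definitions and Preliminaries}

We write $[n]:=\{1,\dots,n\}$, and $[u,v]$ denotes a real interval. The \emph{alphabet}~$\Sigma$ of a matrix $\A=(a_{ij})\in\R^{m\times n}$ is the set of its entries. As in~\cite{BFHN}, arithmetic operations and comparisons take unit time.

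\paragraph{Problem Definition.}
A \emph{$(k,\ell)$-co-clustering} of~$\A$ consists of a partition of~$[m]$ into nonempty \emph{row blocks} $I_1,\dots,I_k$ and a partition of~$[n]$ into nonempty \emph{column blocks} $J_1,\dots,J_\ell$. Its \emph{clusters} are the sets $\A_{rs}:=\{a_{ij}\mid i\in I_r,\ j\in J_s\}$, and its \emph{cost} is $\max_{r,s}(\max\A_{rs}-\min\A_{rs})$.

\begin{quote}
\CC\\
\textbf{Input:} $\A\in\R^{m\times n}$, positive integers $k$ and $\ell$, and a bound $c\ge0$.\\
\textbf{Question:} Does some $(k,\ell)$-co-clustering of $\A$ have cost at most~$c$?
\end{quote}

\noindent We call such a co-clustering \emph{feasible}. A prefix such as $(2,3)$ or $(2,*)$ fixes $k$ and~$\ell$, where a star means that $\ell$ is part of the input. We assume $k\le m$ and $\ell\le n$, since otherwise the answer is no.

\paragraph{Algorithmic Background.}
A problem is \emph{fixed-parameter tractable} for a parameter~$\rho$ if instances of size~$N$ can be solved in $f(\rho)N^{O(1)}$ time for some computable~$f$. We use that \textsc{2-SAT}, the satisfiability problem for CNF formulas with at most two literals per clause, is solvable in time linear in the size of the formula~\cite{APT79}.

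\section{Intractability Results}

The two reductions in this section show that the main theorem extends neither to $k=3$ nor to $c=2$ unless $\mathrm{P}=\mathrm{NP}$. Section~\ref{sec:tract} does not depend on them.

\subsection{Nine Clusters}

Bulteau et al.\ reduce from the NP-hard \textsc{3-Coloring} problem~\cite{GJ79} using an oriented incidence matrix, whose rows they sort into six types. With a vertex-by-vertex matrix, no types are needed. We borrow this matrix from low-rank matrix completion (Peeters~\cite{Pee96}; see also Hardt et al.~\cite{HMRW14}), letting the value~1 act as a missing entry.

\begin{Theorem}[\cite{BFHN}]\label{thm:33}
Over the alphabet $\{0,1,2\}$ and with $c=1$, the problem $(3,3)$-\CC{} is NP-hard.
\end{Theorem}

\begin{proof}
Given a graph on $[n]$ with $n\ge3$, let $a_{ij}:=0$ if $i=j$, let $a_{ij}:=2$ if $\{i,j\}$ is an edge, and let $a_{ij}:=1$ otherwise.

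If the graph is 3-colorable, then take three nonempty color classes as both row and column blocks. The clusters $\A_{rr}$ contain no~2 and the other clusters contain no~0, so the cost is at most~1. Conversely, the column blocks of a feasible co-clustering are independent sets, since every edge $\{i,j\}$ gives $a_{ii}=0$ and $a_{ij}=2$.
\end{proof}

\subsection{Six Clusters}\label{sec:six}

With five values, two row blocks already cause hardness.

\begin{Theorem}\label{thm:23}
Over the alphabet $\{-2,-1,0,1,2\}$ and with $c=2$, the problem $(2,3)$-\CC{} is NP-hard.
\end{Theorem}

\begin{proof}
We reduce from \textsc{3-SAT} with three distinct literals per clause, which is NP-hard~\cite{GJ79}. The matrix has a row for each variable~$v$ and for its negation~$\bar v$, a row~$w_C$ for each clause~$C$, and four rows $f,f',t,t'$. All entries not specified below are~0. The first three columns are shown on the left.
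\[
\begin{array}{c|rrr}
 & 1 & 2 & 3\\\hline
f  & 2 & -1 & -2\\
f' & 2 & 1 & -2\\
t  & -1 & 2 & -1\\
t' & 1 & 2 & 1
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
 & J_1 & J_2 & J_3\\\hline
I_1 & [0,2] & [-1,1] & [-2,0]\\
I_2 & [-1,1] & [0,2] & [-1,1]
\end{array}
\]
For each variable~$v$, add a column with $2$ in row~$v$ and $-1$ in row~$\bar v$. For distinct rows $x,y,z$, let $T(x;y,z)$ denote a column with $1$ in row~$x$ and $-1$ in rows $y$ and~$z$. For each clause $C=(\lambda_1\vee\lambda_2\vee\lambda_3)$, add the columns $T(\lambda_1;w_C,\lambda_2)$ and $T(\lambda_3;w_C,t)$.

In a feasible co-clustering, column~1 separates $t$ from $f$ and~$f'$, and column~2 separates $f$ from~$t'$. So we may assume $f,f'\in I_1$ and $t,t'\in I_2$. Rows $f$ and~$f'$ separate the first three columns pairwise, so we may assume $s\in J_s$ for $s\in[3]$. These columns force the six clusters into the intervals shown on the right. Conversely, since all six intervals contain~0, the first three columns fit into their blocks whenever $f,f'\in I_1$ and $t,t'\in I_2$. Hence we have a yes-instance if and only if, for some such row partition, every other column fits the intervals of some column block.

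Call the rows in $I_1$ \emph{false} and those in $I_2$ \emph{true}. The column of a variable~$v$ never fits~$J_3$. It fits $J_1$ or~$J_2$ exactly if $v$ and~$\bar v$ have different truth values. A column $T(x;y,z)$ fits~$J_1$ exactly if $y,z$ are both true, fits~$J_2$ exactly if they are both false, and fits~$J_3$ exactly if $x$ is true. Thus the two columns of~$C$ express
\[
\bigl(\lambda_1\vee(w_C\leftrightarrow\lambda_2)\bigr)\wedge(\lambda_3\vee w_C).
\]
This fails if all three literals are false. It holds with $w_C$ true if $\lambda_1$ or~$\lambda_2$ is true, and with $w_C=\lambda_2$ if $\lambda_3$ is true. So a suitable row partition exists if and only if the formula is satisfiable.
\end{proof}

Halving all entries gives NP-hardness for $k=2$, $\ell=3$, $c=1$, and $|\Sigma|=5$. This is why the main theorem has to be read for integer matrices.

\section{Tractability Results}\label{sec:tract}

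From now on, $k=2$. Section~\ref{sec:sat} restates the problem as a system of constraints on pairs of unknowns. Section~\ref{sec:poly} records two immediate applications, and Section~\ref{sec:fpt}, which needs only Section~\ref{sec:sat}, proves the main theorem.

\subsection{Reduction to 2-SAT}\label{sec:sat}

Fix an instance $(\A,2,\ell,c)$. We introduce unknowns $x_i\in\{1,2\}$ and $y_{1j},y_{2j}\in\R$ for $i\in[m]$ and $j\in[n]$. Here $x_i$ names the block of row~$i$, and $y_{rj}$ is the lower end of the value range of column~$j$ within row block~$r$. For a finite set $U\subseteq\R^2$, let $S(U)$ be the system
\begin{align}
&(y_{1j},y_{2j})\in U &&\text{for all } j\in[n],\label{eq:col}\\
&x_i=r\ \Longrightarrow\ y_{rj}\le a_{ij}\le y_{rj}+c &&\text{for all } i\in[m],\ j\in[n],\ r\in[2].\label{eq:entry}
\end{align}

\begin{Lemma}\label{lem:system}
\textup{(i)} Suppose a $(2,\ell)$-co-clustering satisfies $\A_{rs}\subseteq[u_{rs},u_{rs}+c]$ for all $r,s$. Then setting $x_i:=r$ for $i\in I_r$ and $y_{rj}:=u_{rs}$ for $j\in J_s$ solves $S(U)$ for $U=\{(u_{1s},u_{2s})\mid s\in[\ell]\}$.

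\textup{(ii)} If $S(U)$ has a solution and $|U|\le\ell$, then a feasible co-clustering exists.
\end{Lemma}

\begin{proof}
In (i), constraint~\eqref{eq:col} holds by the choice of~$U$, and \eqref{eq:entry} is the hypothesis. For~(ii), group the rows by~$x_i$ and the columns by $(y_{1j},y_{2j})$. This gives at most two row blocks and, by~\eqref{eq:col}, at most $\ell$ column blocks. By~\eqref{eq:entry}, each cluster lies in an interval of length~$c$. If there are too few blocks, then split some; this does not increase the cost.
\end{proof}

\begin{Lemma}\label{lem:2sat}
Given a list of one or two values for each unknown, one can decide in $O(n(m+|U|))$ time whether $S(U)$ has a solution with values from these lists.
\end{Lemma}

\begin{proof}
Encode the choice from each list by one Boolean variable, writing a single value twice. Each of the $n+2mn$ constraints involves two unknowns. For each of the at most four assignments to their two Boolean variables that violate it, write the two-literal clause excluding that assignment. This takes $O(|U|)$ time for a constraint~\eqref{eq:col} and constant time for a constraint~\eqref{eq:entry}. The result is an equivalent \textsc{2-SAT} instance of size $O(mn)$.
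\end{proof}

\subsection{Polynomial-Time Cases}\label{sec:poly}

In two cases, lists of size two are available at once. The enumeration in the first proof is that of Bulteau et al.

\begin{Theorem}[\cite{BFHN}]\label{thm:22}
One can decide $(2,2)$-\CC{} in $O(|\Sigma|^2mn)$ time.
\end{Theorem}

\begin{proof}
If $\max\Sigma-\min\Sigma\le c$, then the answer is yes. Otherwise, a feasible co-clustering has a cluster containing $\min\Sigma$ and a different one containing $\max\Sigma$. In Lemma~\ref{lem:system}(i), take $u_{rs}:=\min\Sigma$ for the first, $u_{rs}:=\max\Sigma-c$ for the second, and $u_{rs}:=\min\A_{rs}$ for the other two. It therefore suffices to test $O(|\Sigma|^2)$ sets~$U$ with $|U|\le2$. For each of them, \eqref{eq:col} leaves at most two values for every~$y_{rj}$, so Lemma~\ref{lem:2sat} applies.
\end{proof}

\begin{Theorem}[\cite{BFHN}]\label{thm:ternary}
For $|\Sigma|=3$, one can decide $(2,*)$-\CC{} in $O(mn)$ time.
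\end{Theorem}

\begin{proof}
Let $\alpha<\beta<\gamma$ be the three values. If $\beta-\alpha>c$ and $\gamma-\beta>c$, then all clusters must be constant. This is possible exactly if there are at most two distinct rows and at most $\ell$ distinct columns, which radix sort detects in $O(mn)$ time. Otherwise, every cluster of a feasible co-clustering lies in $[\alpha,\alpha+c]$ or in $[\gamma-c,\gamma]$, because it contains~$\alpha$, contains~$\gamma$, or equals~$\{\beta\}$. By Lemma~\ref{lem:system}, it suffices to apply Lemma~\ref{lem:2sat} to the at most 16 sets $U\subseteq\{\alpha,\gamma-c\}^2$ with $|U|\le\ell$, using the list $\{\alpha,\gamma-c\}$ for every~$y_{rj}$.
\end{proof}

\subsection{Fixed-Parameter Tractability}\label{sec:fpt}

For the main theorem, the lists come from two representative rows. Since $\ell\le n$, the bound below implies the bound $O(|\Sigma|^{3\ell}n^2m^2)$ stated in~\cite{BFHN}, as well as the bound $O(|\Sigma|^{2\ell}n^2m^2)$ with which the proof there ends.

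\begin{Theorem}\label{thm:main}
For integer matrices and $c=1$, one can decide $(2,*)$-\CC{} in $O(|\Sigma|^{2\ell}mn(m+\ell))$ time.
\end{Theorem}

\begin{proof}
For every row $q\in[m]$ and every nonempty set $U\subseteq\Sigma^2$ with $|U|\le\ell$, apply Lemma~\ref{lem:2sat} to $S(U)$ with the lists
\begin{equation}\label{eq:lists}
x_i\in\{1,2\},\qquad y_{1j}\in\{a_{1j}-1,\ a_{1j}\},\qquad y_{2j}\in\{a_{qj}-1,\ a_{qj}\}.
\end{equation}
Answer yes if and only if one of these tests succeeds. Enumerating the sets~$U$ as $\ell$-tuples of pairs, we perform $m|\Sigma|^{2\ell}$ tests, each in $O(n(m+\ell))$ time. By Lemma~\ref{lem:system}(ii), a positive answer is correct.

Conversely, take a feasible co-clustering. Name its row blocks so that $1\in I_1$, and choose any $q\in I_2$. Lemma~\ref{lem:system}(i) with $u_{rs}:=\min\A_{rs}$ gives a solution of $S(U)$ for one of the enumerated sets~$U$. For $j\in J_s$ we have $a_{1j}\in\A_{1s}$ and $a_{qj}\in\A_{2s}$. Hence the integers $a_{1j}-y_{1j}$ and $a_{qj}-y_{2j}$ lie in $\{0,1\}$. So this solution obeys~\eqref{eq:lists}, and the test for $q$ and~$U$ succeeds.
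\end{proof}

The representative rows also tell us where to look for~$U$.

\begin{Corollary}\label{cor:fpt}
For integer matrices and $c=1$, the problem $(2,*)$-\CC{} is fixed-parameter tractable for each of the parameters $|\Sigma|$ and~$\ell$. Moreover, it can be decided in $O(25^\ell mn(m+\ell))$ time.
\end{Corollary}

\begin{proof}
For the parameter~$|\Sigma|$, note that there are only $2^{|\Sigma|^2}$ sets $U\subseteq\Sigma^2$ to test. For the parameter~$\ell$, define
\[
Q_q:=\bigcup_{j\in[n]}\{a_{1j}-1,\ a_{1j}\}\times\{a_{qj}-1,\ a_{qj}\}.
\]
Let $q$ and~$U$ be obtained from a feasible co-clustering as in the preceding proof. Then $U\subseteq Q_q$, since column blocks are nonempty. Each of the $n$ products contains a point of~$U$, so $Q_q\subseteq U+\{-1,0,1\}^2$ and $|Q_q|\le9\ell$. We may thus skip every $q$ with $|Q_q|>9\ell$, which is recognized in $O(n\ell)$ time. For every other~$q$, we test only the subsets of~$Q_q$ of size at most~$\ell$. Their number is at most $\sum_{h\le\ell}\binom{9\ell}{h}\le(9e)^\ell<25^\ell$.
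\end{proof}

Integrality and $c=1$ were used in Theorem~\ref{thm:main} only to make the lists short. An alphabet of size four has the same effect.

\begin{Corollary}\label{cor:four}
For $|\Sigma|=4$ and arbitrary~$c$, one can decide $(2,*)$-\CC{} in $O(m^2n)$ time.
\end{Corollary}

\begin{proof}
Call an inclusion-maximal set $W\subseteq\Sigma$ with $\max W-\min W\le c$ a \emph{window}. Different windows have different minima and different maxima. Three windows containing a common value~$\sigma$ would give three values at most~$\sigma$ and three values at least~$\sigma$, so $|\Sigma|\ge5$. Thus every value lies in at most two windows.

Now repeat the proof of Theorem~\ref{thm:main}, taking for $u_{rs}$ the minimum of a window containing~$\A_{rs}$. The lists of $y_{1j}$ and~$y_{2j}$ consist of the minima of the windows containing $a_{1j}$ and~$a_{qj}$, respectively. There are constantly many sets $U\subseteq\Sigma^2$, all of constant size, so we perform $O(m)$ tests in $O(mn)$ time each.
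\end{proof}

\section{Conclusion}

With two row blocks and known value ranges, co-clustering under the maximum norm is a system of constraints on pairs of unknowns. All our algorithms amount to finding two candidate values for each unknown. For the main theorem of Bulteau et al., these values can be read off two rows.

Two questions remain. First, how far can the base~25 in Corollary~\ref{cor:fpt} be lowered? Second, our method gives polynomial time for every fixed pair $(\Sigma,c)$ in which no value lies in three windows, while the alphabet of Theorem~\ref{thm:23} is a smallest one violating this condition. Is $(2,*)$-\CC{} NP-hard for every pair that violates it?

\end{document}
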